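# Rankwise Fairness with Exponentially Small Supermajority Objections in Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based fairness judges a shared model by the fraction of the model space that agents prefer to it. One of its aims is that agents with good data should not suffer because a few others have bad data. Existing guarantees give little protection of this kind. If an $\varepsilon$ fraction of the agents are noisy, the proportional veto core can force a model to which all the other agents prefer an $\varepsilon$ fraction of the space.

We determine the best possible protection in convex learning. For quasi-concave utilities and any log-concave measure on models, there is a model that loses to a $(1-\varepsilon)$ supermajority only on a set of measure
$$e^{-(1-o(1))/\varepsilon}.$$
The bound does not depend on the dimension, the number of agents, or their heterogeneity. The constant $1$ in the exponent is optimal, already for hinge losses. We also determine, up to a factor of $e$, the additional cost of guaranteeing a rank to every individual. The result is a dimension-free counterpart of Greenberg's theorem on supermajority equilibria, and it rests on a new inequality of Grünbaum type for many halfspaces.

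Finally, we give a distributed algorithm, `RankCut`, that attains $e^{-\Omega(1/\varepsilon)}$ in $O(1/\varepsilon)$ rounds, even when an $\varepsilon$ fraction of the agents behave arbitrarily.

## 1. Introduction

In federated learning (FL), $n$ agents with different data must settle on one model. Fairness criteria that compare losses across agents are fragile, since an agent with noisy data has a large loss and draws the model toward herself. This led Anonymous (n.d.) to measure fairness by *ranks*. An agent's rank for a model is the fraction of all models that she prefers to it. That paper proves that some model is *rankwise proportional*: its rank is at most about $1-1/n$ for everyone. It also obtains better bounds when all rankings are similar.

Later work strengthened this guarantee in two directions.

- *Individuals.* For linear utilities on a polytope, Alamdari et al. (2024) use Grünbaum's inequality to replace $1-1/n$ by $1-1/e$.
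- *Coalitions.* Chaudhury et al. (2024) bring the *proportional veto core* of Moulin (1981) to FL, and Chooi et al. (2026) study it for arbitrary distributions over alternatives. At a model in this core, any fixed coalition of $(1-\varepsilon)n$ agents unanimously prefers at most an $\varepsilon$ fraction of the models.

Neither result offers much to the agents with good data. Suppose that they form 99% of the population. The veto core allows one random model in a hundred to be better for every one of them. One would like a model that is nearly Pareto optimal for these agents alone. The server does not know who they are, so it must achieve this for all large coalitions at once. This suggests the following questions.

> *How rare can we make the models that would defeat the chosen one by a $(1-\varepsilon)$ supermajority? What does it cost to keep a guarantee for every individual? Can such a model be found without knowing whom to trust?*

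For unrestricted preferences, cyclic rankings show that the answer to the first question cannot be better than order $\varepsilon$. We study the convex setting, which covers linear and logistic regression, support vector machines, and the training of a linear head on frozen features.

**Fairness Notion: Supermajority Rank.** The *$\varepsilon$-supermajority rank* of $\theta$ is the measure of the models that at least $(1-\varepsilon)n$ agents prefer to $\theta$. Different models may be supported by different coalitions. We show that its optimal worst-case value is $e^{-(1+o(1))/\varepsilon}$ as $\varepsilon\to0$ (Theorems 3.1 and 3.2). Requiring rankwise proportionality as well adds at most $e/n$, and an addition of $1/n$ can be necessary.

The closest classical result is due to Greenberg (1979). For continuous convex preferences in dimension $d$ and $\varepsilon<1/(d+1)$, some alternative is never defeated by a $(1-\varepsilon)$ supermajority. That threshold is tight, so it gives almost no tolerance to noise when $d$ is large. Caplin and Nalebuff (1991) obtain a dimension-free threshold, but require linearly parameterized preferences and a concavity condition on the distribution of *voters*. Our population is arbitrary, and log-concavity concerns only the measure on *models*. Minimizing the volume of the defeating alternatives also has a precedent, in the *strong point* of majority voting with Euclidean preferences (Owen & Shapley, 1989).

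**Unknown Noise Level.** A second argument gives explicit bounds. For example, at $\varepsilon=0.01$ the supermajority rank can be made smaller than $2\cdot10^{-18}$. It also gives one model that works for all $\varepsilon$, with a polylogarithmic loss in the exponent (Section 4).

**Distributed Algorithm.** `RankCut` uses only gradient directions and pairwise comparisons. Its running time is $n\cdot\mathrm{poly}(d)\cdot(1/\varepsilon)^{O(1/\varepsilon)}$, and it tolerates $\varepsilon n$ Byzantine agents (Section 5). Su and Vaidya (2015) obtained related guarantees, also without a heterogeneity bound, for a single scalar parameter.

## 2. Preliminaries

**Problem Setting.** A *convex instance* consists of:

- a compact convex set $P\subset\mathbb R^d$ with nonempty interior;
- a probability measure $\mu$ on $P$ with a log-concave density, such as normalized volume or a truncated Gaussian;
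- continuous quasi-concave utilities $u_1,\dots,u_n:P\to\mathbb R$.

Write
$$U_i(\theta)=\{y\in\operatorname{int}P:u_i(y)>u_i(\theta)\},\qquad \mathsf{rank}_i(\theta)=\mu(U_i(\theta)).$$
For uniform $\mu$ and null level sets, this is the rank of Anonymous (n.d.). A model is *Pareto optimal* if no model is weakly better for all agents and strictly better for one.

The set $U_i(\theta)$ is open and convex, and it does not contain $\theta$. Hence some nonconstant affine function $X$ vanishes at $\theta$ and is negative on $U_i(\theta)$. We call $X$ a *cut* of agent $i$ at $\theta$. If $u_i$ is concave with supergradient $g\ne0$ at $\theta$, then $X(y)=\langle g,\theta-y\rangle$ is a cut.

**Definition 1.** (Spread measure) For $p\in(0,1]$, a probability measure $\nu$ is *$p$-spread* if $\nu\le\mu/p$.

For example, conditioning $\mu$ on a set of measure at least $p$ gives a $p$-spread measure. Logarithms are natural, and $x^\pm=\max(\pm x,0)$.

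**Standard Tools.** Suppose that $X$ is a nonconstant affine function of a random vector with a log-concave density. Then $\bar F(x)=\Pr[X>x]$ is continuous and log-concave (Prékopa, 1973), and $\bar F(X)$ is uniform on $(0,1)$. This yields the following form of the inequality of Grünbaum (1960).

**Lemma 1.** *Let $\nu$ be $p$-spread, and let $X$ be a nonconstant affine function that vanishes at the barycenter of $\nu$. Then $\mu(X>0)\ge p/e$.*

*Proof.* Let $\bar F(x)=\mu(X>x)$. Under $\nu$, the variable $\bar F(X)$ has density at most $1/p$ on $(0,1)$. By Jensen's inequality,
$$\log\bar F(0)\ge\int\log\bar F(X)\,d\nu\ge\frac1p\int_0^p\log u\,du=\log p-1.\qquad\square$$

We use Brouwer's theorem through the partition-of-unity argument of Browder (1968).

**Lemma 2.** *Let a nonempty compact convex set $Q$ in Euclidean space be covered by finitely many relatively open sets $O_j$, and let $z_j\in Q$. Then some convex combination $\theta=\sum_j\pi_jz_j$ lies in $O_j$ for every $j$ with $\pi_j>0$.*

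*Proof.* Take a partition of unity $(\phi_j)$ subordinate to the cover, and a fixed point of $\theta\mapsto\sum_j\phi_j(\theta)z_j$. $\square$

## 3. Supermajority Rank and Its Optimal Value

### 3.1. Supermajority Rank

**Definition 2.** (Supermajority rank) For $\varepsilon\in(0,1)$, let $W^\varepsilon(\theta)$ be the set of models that lie in $U_i(\theta)$ for at least $(1-\varepsilon)n$ agents $i$. Define
$$\mathsf{rank}^\varepsilon(\theta)=\mu(W^\varepsilon(\theta)).$$

If $\mathsf{rank}^\varepsilon(\theta)\le p$, then for *every* set of at least $(1-\varepsilon)n$ agents, a random model is better for all of them with probability at most $p$. The definition is ordinal, so an agent gains nothing by inflating her losses.

**Remark.** Given $\theta$, maximize $\sum_iu_i$ over the compact set of models that every agent weakly prefers to $\theta$. The result is Pareto optimal, and none of its individual or supermajority ranks is larger than that of $\theta$. Thus Pareto optimality can be added for free to each existence result below.

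### 3.2. The Main Theorem

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1)$ and*
$$\exp\left(-\frac1\varepsilon+C\varepsilon^{-7/8}\right)\le p\le1 .$$
*Every convex instance has a Pareto-optimal model $\theta$ such that*
$$\mathsf{rank}^\varepsilon(\theta)\le p\qquad\text{and}\qquad\mathsf{rank}_i(\theta)\le1-\frac pe\quad\text{for all }i\in[n].$$

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$, there is an instance with uniform $\mu$ and piecewise linear concave utilities in which every model satisfies $\mathsf{rank}^\varepsilon(\theta)\ge e^{-\lceil1/\varepsilon\rceil}$.*

Theorem 3.2 is proved in Appendix A. Theorem 3.1 follows from a purely geometric inequality.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. Let $\nu$ be $p$-spread, and let $X_1,\dots,X_n$ be nonconstant affine functions that vanish at its barycenter. Suppose that for $\nu$-almost every $y$, at most $\varepsilon n$ of the numbers $X_i(y)$ are nonnegative. Then*
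$$p<\exp\left(-\frac1\varepsilon+C\varepsilon^{-7/8}\right).$$

*Proof sketch.* Divide the support of $\nu$ into cells according to the signs of the $X_i$. Mixing a small amount of a cell on which $X_i>0$ into the other cells lets us release the constraint $X_i<0$. If the mixture balances the mean of $X_i$, log-concavity yields a gain of almost exactly $1$ in a suitable logarithmic measure of size. The difficulty is that one cell can violate many constraints, and mixing it in disturbs the other means. A rounding argument selects almost $1/\varepsilon$ cells and constraints, in an order for which these disturbances are affordable. The full proof is in Appendix B. $\square$

*Proof of Theorem 3.1.* As in Greenberg's theorem, the idea is to find a model in the convex hull of the models that defeat it. Let
$$Q=\{\theta\in P:\mathsf{rank}_i(\theta)\le1-p/e\text{ for all }i\}.$$
The function $t\mapsto\mu(u_i>t)$ is nonincreasing and right-continuous. Hence $Q$ is an intersection of sets $\{u_i\ge t_i\}$, and it is compact and convex. Applying Lemma 1 to the agents' cuts shows that $Q$ contains the barycenter of every $p$-spread measure. In particular, it contains the barycenter of $\mu$.

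Suppose that $\mathsf{rank}^\varepsilon(\theta)>p$ for all $\theta\in Q$. For each such $\theta$, choose a compact set $A\subseteq W^\varepsilon(\theta)$ with $\mu(A)>p$. The relation $y\in W^\varepsilon(\theta)$ is open in $(\theta,y)$, so $A\subseteq W^\varepsilon(\theta')$ for all $\theta'$ in a neighborhood of $\theta$. Cover $Q$ by finitely many of these neighborhoods $O_j$, with associated sets $A_j$. Let $z_j$ be the barycenter of $\mu(\cdot\mid A_j)$.

Lemma 2 gives a point $\theta=\sum_j\pi_jz_j$. The measure $\nu=\sum_j\pi_j\mu(\cdot\mid A_j)$ is $p$-spread, has barycenter $\theta$, and is carried by $W^\varepsilon(\theta)$. The agents' cuts at $\theta$ therefore satisfy the hypotheses of Theorem 3.3, which contradicts the choice of $p$. So some $\theta\in Q$ has $\mathsf{rank}^\varepsilon(\theta)\le p$, and the remark above completes the proof. $\square$

**Implications.** For $n\ge3$ and small $\varepsilon$, there is a Pareto-optimal, rankwise proportional model with
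$$\mathsf{rank}^\varepsilon(\theta)\le\max\left\{\frac en,\ e^{-(1-o(1))/\varepsilon}\right\}.$$
Appendix A shows that both terms are needed. It also shows that exponential decay fails if either quasi-concavity or log-concavity is dropped, or if the model must lie in the proportional veto core. The stronger protection of large coalitions is thus paid for by a smaller veto for minorities.

## 4. Guarantees for an Unknown Noise Level

The model of Theorem 3.1 depends on $\varepsilon$, and its bound is asymptotic. The next result has a weaker exponent, but it is explicit and covers many values of $\varepsilon$ together. The proofs are in Appendix C.

**Theorem 4.1.** *Let $w_1\ge\dots\ge w_k>0$ satisfy $\sum_tw_t\le1$. Every convex instance has a Pareto-optimal model $\theta$ such that*
$$\mathsf{rank}^\varepsilon(\theta)\le\frac{(1-1/e)^t}{1-\varepsilon/w_t}\qquad\text{for all }t\in[k]\text{ and }0<\varepsilon<w_t .$$

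Taking $k=98$ and $w_t=1/98$ gives the numerical bound in the introduction.

**Corollary 4.2.** *There is an absolute constant $c>0$ such that every convex instance has a Pareto-optimal model $\theta$ with*
$$\mathsf{rank}^\varepsilon(\theta)\le2\exp\left(-\frac{c}{\varepsilon\log^2(e/\varepsilon)}\right)\qquad\text{for all }\varepsilon\in(0,1).$$

**Connection to Heterogeneity.** Suppose that a set $S$ of at least $(1-\varepsilon)n$ agents have null level sets, and that their rank functions differ pairwise by at most $h$. This is the maximum displacement distance used by Anonymous (n.d.), restricted to $S$. Then every model satisfies
$$\mathsf{rank}_i(\theta)\le2h+\mathsf{rank}^\varepsilon(\theta)\qquad\text{for all }i\in S.$$
Indeed, $\mathsf{rank}_i(y)$ is uniform when $y\sim\mu$, and all of $S$ prefer $y$ to $\theta$ whenever $\mathsf{rank}_i(y)<\mathsf{rank}_i(\theta)-2h$. The models above therefore adapt to similarity within $S$, without reference to $S$ or $h$.

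## 5. `RankCut`: A Distributed Algorithm

### 5.1. The Algorithm

Let $\mathcal H$ be a fixed, unknown set of at least $(1-\varepsilon)n$ *honest* agents. They have continuous quasi-concave utilities and truthfully report cuts and pairwise comparisons. The other agents answer arbitrarily. The server can sample from $\mu$. We write $W^\varepsilon_{\mathcal H}$ and $\mathsf{rank}^\varepsilon_{\mathcal H}$ for Definition 2 applied to the honest agents alone.

`RankCut` is a branching version of the randomized center-of-gravity method of Bertsimas and Vempala (2004), followed by a vote. For $\varepsilon\le1/8$, set
$$k=\left\lfloor\frac1{8\varepsilon}\right\rfloor,\quad p=3\left(\frac34\right)^k,\quad b=\left\lceil\frac{2\log(100k)}\varepsilon\right\rceil,\quad J=10^4dk,\quad M=\left\lceil\frac{3\log(100b^k)}p\right\rceil .$$

**Algorithm 1** `RankCut`

1. Start with the single region $P$, and repeat the following for $k$ rounds.
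   - Draw $\lceil4J/p\rceil$ fresh samples from $\mu$. Discard every region that contains fewer than $J$ of them.
   - For each remaining region $K$, record the average $\theta_K$ of its first $J$ samples as a *candidate*.
   - Draw $b$ agents independently and uniformly. Replace each $K$ by the $b$ regions $K\cap\{X<0\}$, where $X$ ranges over their reported cuts at $\theta_K$.
2. Draw $M$ fresh samples from $\mu$. The *score* of a candidate is the number of these samples that at least $(1-2\varepsilon)n$ agents report strictly preferring to it.
3. Return a candidate of least score.

### 5.2. Guarantee

**Theorem 5.1.** *With probability at least $0.9$, `RankCut` returns a model with*
$$\mathsf{rank}^\varepsilon_{\mathcal H}(\theta)\le12\,(3/4)^{\lfloor1/(8\varepsilon)\rfloor}.$$
*It uses $k+1$ communication rounds and $n\cdot\mathrm{poly}(d)\cdot(1/\varepsilon)^{O(1/\varepsilon)}$ samples, queries, and arithmetic operations.*

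The proof is in Appendix D. The algorithm attains the right order in the exponent. We do not claim that it attains the sharp constant, exact Pareto optimality, or the individual guarantee of Theorem 3.1.

## 6. Conclusion

In high dimension, convex preferences can leave every model open to defeat by a nearly unanimous vote. We have shown that the defeating models can always be made exponentially rare, and that the optimal rate is $e^{-(1+o(1))/\varepsilon}$. This quantifies how well a rank-based rule can shield agents with good data from an unidentified minority.

Two questions remain open. Can the logarithmic loss in Corollary 4.2 be removed? Can an exponentially small supermajority rank be reached in time polynomial in $1/\varepsilon$?

## References

Ageev, A. A. and Sviridenko, M. I. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8:307–328, 2004.

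Alamdari, P. A., Ebadian, S., and Procaccia, A. D. Policy aggregation. In *NeurIPS*, 2024.

Anonymous. Model-agnostic and fair federated learning under heterogeneous preferences. Manuscript submitted to ICML, n.d.

Bertsimas, D. and Vempala, S. Solving convex programs by random walks. *Journal of the ACM*, 51(4):540–556, 2004.

Browder, F. E. The fixed point theory of multi-valued mappings in topological vector spaces. *Mathematische Annalen*, 177:283–301, 1968.

Caplin, A. and Nalebuff, B. Aggregation and social choice: A mean voter theorem. *Econometrica*, 59(1):1–23, 1991.

Chaudhury, B. R., Murhekar, A., Yuan, Z., Li, B., Mehta, R., and Procaccia, A. D. Fair federated learning via the proportional veto core. In *ICML*, pp. 42245–42257, 2024.

Chooi, J., Gölz, P., Procaccia, A. D., Schiffer, B., and Zhang, S. Finding common ground in a sea of alternatives. *arXiv:2603.16751*, 2026.

Greenberg, J. Consistent majority rules over compact sets of alternatives. *Econometrica*, 47(3):627–636, 1979.

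Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

Jiang, Z., Munagala, K., and Wang, K. Approximately stable committee selection. In *STOC*, 2020.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

Moulin, H. The proportional veto principle. *Review of Economic Studies*, 48(3):407–416, 1981.

Owen, G. and Shapley, L. S. Optimal location of candidates in ideological space. *International Journal of Game Theory*, 18:339–356, 1989.

Prékopa, A. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

Song, H. and Nguyen, T. Ordinal Lindahl equilibrium for voting. *arXiv:2603.04312*, 2026.

Su, L. and Vaidya, N. Byzantine multi-agent optimization: Part I. *arXiv:1506.04681*, 2015.

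## A. Lower Bounds

*Proof of Theorem 3.2.* We realize a Condorcet cycle by sets of large volume. Let $n=k=\lceil1/\varepsilon\rceil$. Let $P=\{x\in\mathbb R^k_{\ge0}:\sum_jx_j=1\}$, regarded as a body in $\mathbb R^{k-1}$ with the uniform measure. Put
$$\tau=\frac1{k+1},\qquad R=k(k+1),\qquad w_{ij}=R^{(i-j)\bmod k},\qquad u_i(x)=-\sum_{j=1}^kw_{ij}(x_j-\tau)^+ .$$
Indices are cyclic, so $w_{i,j+1}=w_{ij}/R$ whenever $i\ne j$. Define
$$A_j=\{x\in P:x_l\le\tau\text{ for all }l\ne j\}.$$

Every $\theta\in P$ has a coordinate $\theta_j\ge1/k$, so that $\theta_j-\tau\ge1/R$. For $x\in A_{j+1}$ and $i\ne j$,
$$u_i(x)>-w_{i,j+1}=-w_{ij}/R\ge u_i(\theta).$$
Thus $k-1\ge(1-\varepsilon)k$ agents prefer every point of $A_{j+1}$ to $\theta$.

Deleting coordinate $j+1$ maps $A_{j+1}$ onto $[0,\tau]^{k-1}$, and it maps $P$ onto a simplex of volume $1/(k-1)!$. Hence
$$\mathsf{rank}^\varepsilon(\theta)\ge\frac{(k-1)!}{(k+1)^{k-1}}=\frac{k!}{k^k}\left(\frac k{k+1}\right)^{k-1}\ge e^{1-k}\cdot e^{-1}=e^{-k}.\qquad\square$$

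**Example 1.** (Both hypotheses are needed.) In the instance above, replace $\mu$ by the uniform measure on $\bigcup_jA_j$. Every model then has $\mathsf{rank}^\varepsilon\ge1/k$, so log-concavity cannot be dropped.

Next, divide $[0,1]$ into $k$ equal intervals, and let $k$ agents rank the intervals in the $k$ cyclic orders, as in Example 1 of Anonymous (n.d.). Each interval is defeated by its predecessor with $k-1$ votes. Again $\mathsf{rank}^\varepsilon\ge1/k$ everywhere, now with a log-concave measure but non-convex preferences.

**Example 2.** (The cost of minority guarantees.) Let $P=[0,1]$ be uniform. Give $r$ agents the utility $-\theta$ and the others the utility $\theta$, where $1\le r\le\varepsilon n$. Then $\mathsf{rank}^\varepsilon(\theta)\ge1-\theta$, while each minority agent has rank $\theta$. An individual guarantee $\mathsf{rank}_i\le1-q$ therefore forces $\mathsf{rank}^\varepsilon\ge q$. This matches the tradeoff in Theorem 3.1 up to a factor of $e$.

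If $r=\varepsilon n$, the only model in the proportional veto core is $\theta=1-\varepsilon$. Its supermajority rank is at least $\varepsilon$.

## B. Proof of Theorem 3.3

### B.1. Releasing One Constraint

For a convex set $K\subseteq P$ with $\mu(K)>0$, define the Cramér transform
$$I_K(z)=\sup_{h\text{ affine}}\left(h(z)-\log\int_Ke^h\,d\mu\right).$$
It is nonnegative (take $h=0$), convex in $z$, and nonincreasing in $K$. If a $p'$-spread measure is carried by $K$ and has barycenter $z$, Jensen's inequality gives $\int_Ke^hd\mu\ge p'e^{h(z)}$. In that case
$$I_K(z)\le\log(1/p').\tag{1}$$

**Lemma 3.** *Let $X$ be a nonconstant affine function, and suppose that $K^-=K\cap\{X<0\}$ has positive measure. Let $X(z)=-a<0$, $X(z')=a'>0$, and $\beta\in(0,1)$. Put $x=a/(\beta a')$. Then*
$$I_K\big((1-\beta)z+\beta z'\big)\le(1-\beta)I_{K^-}(z)+\beta I_K(z')-\frac{3-x}2+\beta\left(2+\log\frac1\beta\right).$$

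*Proof.* We may assume that the right side is finite. Fix an affine $h$, and add a constant to it so that $\int_Ke^hd\mu=1$. Probabilities in this proof refer to the log-concave probability measure $e^h\mathbf 1_K\,d\mu$.

Let $\bar F(t)=\Pr[X>t]$ and $q=\bar F(0)$. If $q=0$, testing with $h+sX$ as $s\to\infty$ would give $I_K(z')=\infty$. So $q>0$, and $\bar F$ is positive near $0$. By log-concavity, there is $\lambda\ge0$ with $\bar F(t)\le qe^{-\lambda t}$ for all $t$.

The variable $Z=\bar F(X)$ is uniform on $(0,1)$. It satisfies $e^{\lambda X}\le q/Z$, and $X<0$ implies $Z\ge q$. With $\rho=1/x$, we get
$$\mathbb E\big[e^{\rho\lambda X}\mathbf 1_{X<0}\big]\le\int_q^1(q/u)^\rho\,du=\frac{q^\rho-q}{1-\rho}\le\rho^{\rho/(1-\rho)}=\exp\left(-\frac{\log x}{x-1}\right)\le e^{-2/(1+x)}.$$
The second inequality is maximization over $q$, attained at $q=\rho^{1/(1-\rho)}$. The last is the inequality between the logarithmic and arithmetic means. The case $\rho=1$ follows by continuity. Also,
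$$\mathbb E\,e^{(1-\beta)\lambda X}\le\mathbb E\,Z^{-(1-\beta)}=1/\beta.$$

Testing with $h+\rho\lambda X$ and $h+(1-\beta)\lambda X$, respectively, gives
$$I_{K^-}(z)\ge h(z)-\lambda\beta a'+\frac2{1+x},\qquad I_K(z')\ge h(z')+(1-\beta)\lambda a'-\log\frac1\beta .$$
Add these inequalities with weights $1-\beta$ and $\beta$. The terms containing $\lambda$ cancel. Since
$$(1-\beta)\frac2{1+x}\ge\frac2{1+x}-2\beta\ge\frac{3-x}2-2\beta,$$
taking the supremum over $h$ proves the lemma. $\square$

### B.2. A Rounding Lemma

The next lemma is proved by a potential argument in the spirit of pipage rounding (Ageev & Sviridenko, 2004). Its second kernel may be arbitrarily large, but is charged in only one order. We extend kernels bilinearly to signed measures.

**Lemma 4.** *Let $\omega$ be a measure of integer total mass $m$ on a finite set $V$. For each $v\in V$, let $D(v)\subseteq V$ satisfy $\omega(D(v))\le1$. Let $\Gamma_1,\Gamma_2:V\times V\to[0,\infty)$, with $\Gamma_1\le\kappa$. Then there are $v_1,\dots,v_m\in V$ such that $v_t\notin D(v_s)$ for all $s<t$, and*
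$$\sum_{s,t}\Gamma_1(v_s,v_t)+\sum_{s<t}\Gamma_2(v_s,v_t)\le(\Gamma_1+\Gamma_2)(\omega,\omega)+2\kappa m.$$

*Proof.* After $t$ steps, let $\chi=\sum_{s\le t}\delta_{v_s}$. We maintain a measure $r\le\omega$ of mass $m-t$ that vanishes on $\bigcup_{s\le t}D(v_s)$. Initially $r=\omega$. Consider the potential
$$\Psi=\Gamma_1(\chi+r,\chi+r)+\sum_{s<s'\le t}\Gamma_2(v_s,v_{s'})+\Gamma_2(\chi+r,r).$$

While $t<m$, choose the next element $v$ from the support of $r$ to minimize
$$f(v)=\Gamma_1(\delta_v,\chi+r)+\Gamma_1(\chi+r,\delta_v)+\Gamma_2(\chi,\delta_v)+\Gamma_2(\delta_v,r).$$
Since $r(D(v))\le1\le r(V)$, there is a measure $\xi$ of mass $1$ with $r|_{D(v)}\le\xi\le r$. Add $\delta_v$ to $\chi$ and subtract $\xi$ from $r$.

Put $\Delta=\delta_v-\xi$. The first term of $\Psi$ changes by
$$\Gamma_1(\Delta,\chi+r)+\Gamma_1(\chi+r,\Delta)+\Gamma_1(\Delta,\Delta),$$
and $\Gamma_1(\Delta,\Delta)\le2\kappa$. Because $r+\Delta\ge0$, the other two terms together change by
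$$\Gamma_2(\chi,\Delta)+\Gamma_2(r+\Delta,r-\xi)-\Gamma_2(r,r)\le\Gamma_2(\chi,\Delta)+\Gamma_2(\Delta,r).$$
So $\Psi$ increases by at most $f(v)-\int f\,d\xi+2\kappa\le2\kappa$. Comparing its initial and final values proves the lemma. $\square$

### B.3. Completing the Proof

Put $k=1/\varepsilon$ and $\eta=k^{-1/8}$. It suffices to prove
$$\log(1/p)\ge k-O(\eta k)$$
for all $k$ above an absolute constant. Enlarging $C$ then makes the inequality strict and covers smaller $k$. All implied constants are absolute. Set
$$N=\lceil k\eta^{-3}\rceil,\qquad\ell=N/k\in[\eta^{-3},2\eta^{-3}],\qquad L=\eta^{-2}.$$

Each $X_i$ has mean zero under $\nu$ and is almost surely nonzero. Rescale it so that $\int X_i^+d\nu=\int X_i^-d\nu=1$.

**Step 1: Reducing the entropy of the sign pattern.** Draw $N$ of the functions independently and uniformly, and rename them $X_1,\dots,X_N$. Let $T(y)=\{j\in[N]:X_j(y)>0\}$. Call $y$ *crowded* if $|T(y)|>(1+\eta)\ell$.

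Fix $y$ satisfying the hypothesis of the theorem. The expected value of $|T(y)|$ is at most $\ell$. Moreover, $|T(y)\setminus\{j\}|$ is independent of the $j$th draw, and it has mean and variance at most $\ell$. By Chebyshev's inequality, conditionally on that draw, $y$ is crowded with probability at most $\ell/(\eta\ell-1)^2\le4\eta$. Two applications of Markov's inequality give an outcome with
$$\int|T(y)|\,d\nu\le3\ell,\qquad\sum_{j=1}^N\int_{\text{crowded}}X_j^+\,d\nu\le12\eta N.\tag{2}$$
Fix this outcome.

For $T\subseteq[N]$, the *cell* of $T$ is the set where $X_j>0$ for $j\in T$ and $X_j<0$ for $j\notin T$. Let $\pi_T$ be its $\nu$-measure, and let $\mathcal T=\{T:\pi_T>0\}$. For $T\in\mathcal T$, let $z_T$ be the barycenter of $\nu$ conditioned on the cell. Signs are constant on cells, so
$$\sum_T\pi_TX_j(z_T)^+=\sum_T\pi_TX_j(z_T)^-=1.\tag{3}$$

Let $q_j=\sum_{T\ni j}\pi_T$. By (2), $\sum_jq_j\le3\ell$. Subadditivity of entropy and concavity of the binary entropy $h_2$ give
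$$H:=\sum_T\pi_T\log\frac1{\pi_T}\le\sum_jh_2(q_j)\le Nh_2(3/k)=O(\eta^{-3}\log k).\tag{4}$$

**Step 2: Selecting constraints and cells.** Consider the pairs $v=(j_v,T_v)$ with $j_v\in T_v\in\mathcal T$ and $|T_v|\le(1+\eta)\ell$. For $v=(j,T)$, define
$$\alpha_v=\frac1{X_j(z_T)},\qquad\omega(v)=\frac{\pi_TX_j(z_T)}{(1+\eta)\ell}.$$
By (3) and the bound on $|T_v|$, for every $j$ and $T$,
$$\sum_{v:\,j_v=j}\omega(v)\le\frac1{(1+\eta)\ell},\qquad\sum_{v:\,T_v=T}\omega(v)\alpha_v\le\pi_T.\tag{5}$$
By (2) and (3), the total mass of $\omega$ lies between $(1-12\eta)k/(1+\eta)$ and $k$.

Keep only the pairs that satisfy
$$\alpha_v\left(1+\log\frac1{\pi_{T_v}}\right)\le\eta^3\qquad\text{and}\qquad q_{j_v}\le\eta^3.\tag{6}$$
By (4), (5), and Markov's inequality, the two conditions remove mass at most $(1+H)\eta^{-3}$ and $3\eta^{-3}$. Both quantities are $O(\eta^{-7})=O(\eta k)$. Scale the remaining measure down to an integer mass $m\le k$ with $m\ge k-O(\eta k)$. The inequalities (5) still hold.

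Define
$$a(T,j)=X_j(z_T)^-,\qquad c(T,j)=\begin{cases}\min\{a(T,j),L\}&j\notin T,\\L&j\in T.\end{cases}$$
Then $c(T,j)+(a(T,j)-L)^+=a(T,j)+L\mathbf 1_{j\in T}$. If $j$ occurs in a retained pair, (3) and (6) give
$$\sum_T\pi_T\big(a(T,j)+L\mathbf 1_{j\in T}\big)=1+Lq_j\le1+\eta.\tag{7}$$

Apply Lemma 4 to the retained pairs, with
$$D(v)=\{w:j_w\in T_v\},\quad\Gamma_1(v,w)=\alpha_vc(T_v,j_w),\quad\Gamma_2(v,w)=\alpha_v\big(a(T_v,j_w)-L\big)^+.$$
We have $\omega(D(v))\le1$ by (5), and $\Gamma_1\le\eta$ by (6). Also $(\Gamma_1+\Gamma_2)(\omega,\omega)\le(1+\eta)m$ by (5) and (7). We obtain pairs $v_t=(j_t,T_t)$, for $t\in[m]$, with
$$j_t\in T_t,\qquad j_t\notin T_s\ \text{ for }s<t,\tag{8}$$
whose total cost in Lemma 4 is at most $(1+3\eta)m$. Write $\alpha_t=\alpha_{v_t}$.

Extend the list by letting $T_{m+1},\dots,T_{m'}$ enumerate all of $\mathcal T$, with weights $\alpha_s=\eta\pi_{T_s}$ for $s>m$. Abbreviate
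$$z_s=z_{T_s},\qquad Y_t=X_{j_t},\qquad a_{st}=a(T_s,j_t),\qquad c_{st}=c(T_s,j_t).$$
For $t\in[m]$, put
$$F_t=\sum_{s<t}\alpha_sa_{st},\qquad G_t=\sum_{t<s\le m'}\alpha_sc_{st}.$$
In $\sum_t(F_t+G_t)$, the terms with $s\le m$ are bounded by the cost in Lemma 4. By (7), the terms with $s>m$ contribute at most $\eta(1+\eta)m$. Therefore
$$\sum_{t=1}^m(F_t+G_t)\le(1+5\eta)m.\tag{9}$$

**Step 3: Releasing the selected constraints.** For $t\le m+1$, let $\sigma_t=\sum_{s\ge t}\alpha_s$, so that $\sigma_t\ge\eta$. For $t\le m$, let $\beta_t=\alpha_t/\sigma_t\le\eta^2$. For $0\le t\le m$ and $t<s\le m'$, define
$$z_{t,s}=\frac1{\sigma_1}\Big(\sum_{r\le t}\alpha_rz_r+\sigma_{t+1}z_s\Big),$$
$$K_{t,s}=\{y\in P:Y_r(y)<0\text{ whenever }t<r\le m\text{ and }j_r\notin T_s\}.$$
The set $K_{t,s}$ contains the cell of $T_s$, so it has positive measure. Put
$$I_{t,s}=I_{K_{t,s}}(z_{t,s}),\qquad\Phi_t=\frac1{\sigma_{t+1}}\sum_{s>t}\alpha_sI_{t,s}.$$

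The measure $\nu$ conditioned on the cell of $T_s$ is $p\pi_{T_s}$-spread, and its barycenter is $z_s=z_{0,s}$. By (1), (4), and (6),
$$\Phi_0\le\log\frac1p+\frac{m\eta^3+\eta H}{\sigma_1}\le\log\frac1p+O(\eta k).\tag{10}$$

**Claim 1.** *For $1\le t\le m$ and $s>t$,*
$$I_{t,s}\le(1-\beta_t)I_{t-1,s}+\beta_tI_{t-1,t}-\frac{3-F_t-\sigma_{t+1}c_{st}}2+O(\eta).$$

*Proof.* By definition,
$$z_{t,s}=(1-\beta_t)z_{t-1,s}+\beta_tz_{t-1,t},\qquad K_{t-1,s}\subseteq K_{t,s}.$$
By (8), $K_{t-1,t}$ imposes every constraint $Y_r<0$ with $r>t$, so $K_{t-1,t}\subseteq K_{t,s}$ as well. If $F_t+\sigma_{t+1}c_{st}\ge3$, the claim follows from convexity and monotonicity of the Cramér transform.

Suppose that $F_t+\sigma_{t+1}c_{st}<3$. Since $\sigma_{t+1}L\ge1/\eta\ge3$, we have $c_{st}<L$. Hence $j_t\notin T_s$, $c_{st}=a_{st}>0$, and
$$K_{t-1,s}=K_{t,s}\cap\{Y_t<0\}.$$
Using (8) and $\alpha_tY_t(z_t)=1$, we compute
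$$Y_t(z_{t-1,s})=-\frac{F_t+\sigma_ta_{st}}{\sigma_1}<0,\qquad Y_t(z_{t-1,t})=\frac{1/\beta_t-F_t}{\sigma_1}>0.$$
Lemma 3 therefore applies to $K_{t,s}$, with $\beta=\beta_t$ and
$$x=\frac{F_t+\sigma_ta_{st}}{1-\beta_tF_t}\le\frac{F_t+\sigma_{t+1}c_{st}}{(1-\beta_t)(1-3\beta_t)}\le F_t+\sigma_{t+1}c_{st}+O(\eta^2).$$
Finally, $I_{K_{t,s}}(z_{t-1,t})\le I_{t-1,t}$ and $\beta_t(2+\log(1/\beta_t))=O(\eta)$. $\square$

Average Claim 1 over $s>t$ with weights $\alpha_s/\sigma_{t+1}$. Since $(1-\beta_t)/\sigma_{t+1}=1/\sigma_t$, this gives
$$\Phi_t\le\Phi_{t-1}-\frac{3-F_t-G_t}2+O(\eta).$$
Sum over $t$ and use (9) and (10):
$$0\le\Phi_m\le\log\frac1p-\frac{3m-(1+5\eta)m}2+O(\eta k)\le\log\frac1p-k+O(\eta k).$$
As $\eta k=\varepsilon^{-7/8}$, Theorem 3.3 follows. $\square$

## C. Missing Proofs from Section 4

Write $B_i(\theta)=\{y\in P:u_i(y)\le u_i(\theta)\}$. The next lemma judges models by their quantiles under a common lottery. Related quantile and fixed-point arguments appear in work on stable committees (Jiang et al., 2020; Song & Nguyen, 2026).

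**Lemma 5.** *Let $\Theta$ be a finite nonempty set of models. For each $\theta\in\Theta$, let $\nu_\theta$ be a probability measure carried by $W^{\varepsilon_\theta}(\theta)$. Let $s\ge0$ satisfy $s+\max_\theta\varepsilon_\theta<1$. Then there is a distribution $\pi$ on $\Theta$ with the following property. For*
$$\nu=\sum_\theta\pi_\theta\nu_\theta,\qquad\delta=\sum_\theta\pi_\theta\varepsilon_\theta,$$
*and for every $\theta\in\Theta$, more than $sn$ agents satisfy $\nu(B_i(\theta))\le\delta+s$.*

*Proof.* Say that $i$ *objects* to $\theta$ under $\pi$ if $\nu(B_i(\theta))\le\delta+s$. Let $O_\theta$ be the set of distributions under which at most $sn$ agents object to $\theta$. It is relatively open in the simplex. If the lemma fails, these sets cover the simplex. Lemma 2, applied with its vertices, gives a $\pi$ that lies in $O_\theta$ for every $\theta$ in its support.

Let $r_i$ be the $\pi$-mass of the models to which $i$ objects, and let $e_i=\sum_\theta\pi_\theta\nu_\theta(B_i(\theta))$. Then
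$$\frac1n\sum_ir_i\le s,\qquad\frac1n\sum_ie_i\le\delta.$$

We reach a contradiction by showing that $r_i+e_i>\delta+s$ for every $i$. This is immediate if $r_i=1$. Otherwise, among the models in the support to which $i$ does not object, let $\theta^*$ be her least preferred. Every such model $\theta$ has $B_i(\theta^*)\subseteq B_i(\theta)$. Consequently,
$$\delta+s<\nu(B_i(\theta^*))\le r_i+e_i.\qquad\square$$

### C.1. Proof of Theorem 4.1

Build a tree of convex regions of depth $k$, with root $P$. For a region $K$, let $\theta_K$ be the barycenter of $\mu(\cdot\mid K)$. Give $K$ one child $K\cap\{X<0\}$ for each agent, where $X$ is a cut of that agent at $\theta_K$. Lemma 1, applied to $\mu(\cdot\mid K)$ with $p=1$ and the functions $\pm X$, shows that each child has between $1/e$ and $1-1/e$ of its parent's measure. Let $\Theta$ be the set of barycenters at depths $0,\dots,k-1$.

Suppose that every $\theta\in\Theta$ violates the bound of the theorem, at some $t_\theta\in[k]$ and $\varepsilon_\theta<w_{t_\theta}$. Apply Lemma 5 with $s=0$ and $\nu_\theta=\mu(\cdot\mid W^{\varepsilon_\theta}(\theta))$. Every model in $\Theta$ then has an objector. Following objectors from the root gives a path $K_0\supseteq\dots\supseteq K_k$.

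Apart from a null set, the part that agent $i$'s cut removes from $K$ lies in $B_i(\theta_K)$. So $\nu(K_{t-1}\setminus K_t)\le\delta$ for all $t$, and
$$\sum_tw_t\,\nu(K_{t-1}\setminus K_t)\le\delta.\tag{11}$$

On the other hand, each $\theta\in\Theta$ satisfies
$$\nu_\theta(K_{t_\theta})\le\frac{(1-1/e)^{t_\theta}}{\mathsf{rank}^{\varepsilon_\theta}(\theta)}<1-\frac{\varepsilon_\theta}{w_{t_\theta}}.$$
Since the weights are nonincreasing,
$$\sum_tw_t\,\nu_\theta(K_{t-1}\setminus K_t)\ge w_{t_\theta}\big(1-\nu_\theta(K_{t_\theta})\big)>\varepsilon_\theta.$$
Averaging over $\pi$ contradicts (11). Hence some model in $\Theta$ satisfies all the bounds, and the remark in Section 3.1 gives a Pareto-optimal one. $\square$

### C.2. Proof of Corollary 4.2

Take $w_t=c_0/(t\log^2(t+1))$, with $c_0$ chosen so that $\sum_{t\ge1}w_t=1$. Apply Theorem 4.1 with $k$ large enough that $w_k<1/n$.

- If $\varepsilon<1/n$, then $W^\varepsilon(\theta)$ is empty by Pareto optimality.
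- If $1/n\le\varepsilon\le w_1/2$, take the largest $t$ with $w_t\ge2\varepsilon$. Then $t<k$ and $t=\Omega\big(1/(\varepsilon\log^2(e/\varepsilon))\big)$. The theorem gives $\mathsf{rank}^\varepsilon(\theta)\le2(1-1/e)^t$.
- If $\varepsilon>w_1/2$, the claimed bound is at least $1$ when $c$ is small enough. $\square$

## D. Proof of Theorem 5.1

Use the parameters of Section 5.1. There are at most $b^k$ candidates, and each region is described by at most $k$ cuts. This gives the resource bounds. We must show that the output has $\mathsf{rank}^\varepsilon_{\mathcal H}\le4p$. We may assume $p\le1$, since otherwise this is trivial. Call $\theta\in P$ *bad* if $\mathsf{rank}_{\mathcal H}^{3\varepsilon}(\theta)>p$.

**One measure for all bad models.** We claim that there is a $p$-spread measure $\nu$ such that, for every bad $\theta$, more than $\varepsilon|\mathcal H|$ honest agents satisfy
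$$\nu(B_i(\theta))\le4\varepsilon.\tag{12}$$
For finitely many bad models, this follows from Lemma 5 for the honest agents, with $\varepsilon_\theta=3\varepsilon$, $s=\varepsilon$, and $\nu_\theta=\mu(\cdot\mid W_{\mathcal H}^{3\varepsilon}(\theta))$.

The densities of $p$-spread measures form a weakly compact subset of $L^2(\mu)$. The requirement for one $\theta$ is weakly closed, being a finite union of finite intersections of closed halfspaces. The finite intersection property proves the claim. Fix this $\nu$, which does not depend on the algorithm's randomness.

**Some candidate is not bad.** We follow regions $K_0=P,K_1,\dots$ of the algorithm, maintaining
$$\nu(K_t)\ge1-4\varepsilon t,\qquad\mu(K_t)\le(3/4)^t.\tag{13}$$
For $t\le k$, the first inequality implies $\mu(K_t)\ge p/2$. Condition on the first $t<k$ rounds, and consider three ways in which the next round could fail.

1. The expected number of samples in $K_t$ is at least $2J$. By Chebyshev's inequality, fewer than $J$ fall there with probability at most $2/J\le1/(100k)$.

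2. Put $\mu(\cdot\mid K_t)$ in isotropic position. The average of $J$ independent samples has expected squared norm $d/J$, so its norm exceeds $0.1$ with probability at most $1/(100k)$. A one-dimensional isotropic log-concave density is bounded by $1$ (Lovász & Vempala, 2007, Lemma 5.5). Outside this failure event, Lemma 1 therefore shows that every cut through $\theta_{K_t}$ removes at least a fraction $1/e-0.1>1/4$ of the measure of $K_t$.

3. If $\theta_{K_t}$ is bad, at least $\varepsilon n/2$ honest agents satisfy (12) for it. The $b$ sampled agents miss all of them with probability at most $e^{-\varepsilon b/2}\le1/(100k)$.

Suppose that none of these failures occurs. If $\theta_{K_t}$ is not bad, we stop. Otherwise, let $K_{t+1}$ be the child produced by a sampled honest agent who satisfies (12). Then (13) continues to hold.

We cannot reach $K_k$, since that would give $p/2\le\mu(K_k)\le p/3$. So, with probability at least $0.97$, some candidate is not bad.

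**The vote selects a suitable candidate.** Whatever the dishonest agents report, every sample in $W^\varepsilon_{\mathcal H}(\theta)$ counts toward the score of $\theta$, because $(1-\varepsilon)|\mathcal H|\ge(1-2\varepsilon)n$. Conversely, every sample that counts lies almost surely in $W^{3\varepsilon}_{\mathcal H}(\theta)$, because $2\varepsilon n\le3\varepsilon|\mathcal H|$.

The $M$ samples are independent of the candidates. By Chernoff's bounds:

- a candidate that is not bad has score above $2pM$ with probability at most $e^{-pM/3}$;
- a candidate with $\mathsf{rank}^\varepsilon_{\mathcal H}>4p$ has score at most $2pM$ with probability at most $e^{-pM/2}$.

No candidate is of both kinds, so the total failure probability of the vote is at most $b^ke^{-pM/3}\le0.01$. With probability at least $0.96$, the least score is therefore at most $2pM$, and the returned model has $\mathsf{rank}^\varepsilon_{\mathcal H}\le4p$. $\square$
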